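# The Limits of Validation in Soft Label PU Learning: Sharp Exponents 2/3, 5/7 and 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft label PU learning replaces the unobservable ROC curve and AUC by surrogates, $ROC_{SPU}$ and $AUC_{SPU}$. Lei et al. showed that if the expected soft label increases with the true posterior, then a scorer that is exactly optimal for the surrogates is also truly optimal. Validation, however, compares imperfect models. Under their slope and density conditions, we determine what can be guaranteed when the best of $K$ candidates has true AUC regret $\Delta$. Selection by $AUC_{SPU}$ has worst-case regret of order $\Delta^{2/3}$, and no selection rule has a better exponent. Dominating the candidates' entire $ROC_{SPU}$ curves guarantees exactly the order $\Delta^{5/7}$. No learning method, at any sample size, can guarantee less than order $\Delta^{3/4}$. We attain this last bound with a polynomial-time method whose sample size is logarithmic in $K$.

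## 1. Introduction

In positive-unlabeled (PU) learning, some positive examples are labeled and no negative example is. Lei, Zhao, Deng and Cheng [1] study a version in which each example carries a soft label $S\in[0,1]$. They define the metrics $ROC_{SPU}$ and $AUC_{SPU}$ by putting $S$ in place of the true label $Y$, and recommend them for model selection.

Their main justification assumes that $\mathbb E[S\mid X]$ is within $\epsilon$ of $h(\mathbb P(Y=1\mid X))$ for an unknown increasing link $h$. The maximizer of the surrogate metrics over all scorers then loses only $O(\epsilon^2)$ in true AUC. They also note that a surrogate improvement need not be a true improvement, but do not quantify this effect.

In practice the model family rarely contains an optimal scorer. Suppose that its best member has regret $\Delta$. With enough true labels, validation attains regret close to $\Delta$. How much is lost by using the soft label metrics, and could another metric or method lose less?

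For $\epsilon=0$, the answers are as follows. Each order is both an upper and a lower bound.

| Use of the soft labels | Worst-case true regret |
|---|---|
| Selecting by $AUC_{SPU}$, or by the best possible rule | $\Delta^{2/3}$ |
| Dominating every candidate's $ROC_{SPU}$ curve | $\Delta^{5/7}$ |
| The best possible learning method | $\Delta^{3/4}$ |

Our contributions are:

- We find the exact exponents guaranteed by the two metrics of [1]. No other validation metric improves the exponent for selecting a candidate.
- We prove a lower bound of order $\sqrt M(\Delta/C)^{3/4}+M\epsilon^2/C^2$ for every learner and every sample size. Here $C$ is a lower bound on the slope of $h$, and $M$ is an upper bound on the density of the posterior.
- We give an algorithm that matches this bound up to a universal constant and a vanishing sampling term. It does not need to know $h$, $M$, $C$, $\epsilon$ or $\Delta$.

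## 2. Related Work

**Ranking under order-preserving corruption.** Under class-conditional noise, the corrupted AUC is an affine function of the clean AUC [2]. The same holds for soft labels under generalized SCAR [1], so selection loses nothing there. For a class of instance-dependent noise, Menon, van Rooyen and Natarajan [3] bound a scorer's clean regret by a multiple of its corrupted regret. Together with [1], this is the closest earlier work. It does not give a guarantee in terms of $\Delta$, because a candidate's corrupted regret can be far larger than its clean regret. Order preservation is also the key assumption of [4] for biased PU data.

**Validation without true labels.** Recent work selects PU models using inverse propensity weights [5], and estimates the Bayes-optimal AUC from corrupted soft labels [6]. We ask what is possible when the labeling mechanism is known only to be monotone.

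**Combining models.** ROC convex hulls [7], Boolean combinations of classifiers [8] and stacking [9] are classical alternatives to selection. Gollakota et al. [10] use omnipredictors to learn single-index models with unknown links agnostically. Their error is measured against the observed labels, whereas ours is measured against labels that are never observed. The condition in Section 5 is a one-sided relaxation of the step calibration used by Balakrishnan et al. [11]. Our algorithm follows the minimax approach to online multicalibration [12], with the Prod update of [13].

**Our position.** These algorithmic tools are known. So are the maximal inequality in Lemma 1 and the idea of hiding structure below the resolution of a sample (see, for example, [14]). To our knowledge, the three regret transfer inequalities and their matching examples are new.

## 3. Problem Statement

Let $X\in\mathbb R^d$, $Y\in\{0,1\}$ and $S\in[0,1]$. The learner sees independent copies of $(X,S)$. Write $\eta=\mathbb P(Y=1\mid X)$, $\eta_S=\mathbb E[S\mid X]$ and $\pi=\mathbb E\eta$. We use $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$, and primes for an independent copy.

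**Assumption 1.**

(a) There is a continuous $h:[0,1]\to[0,1]$ such that $h(b)-h(a)\ge C(b-a)$ for $a\le b$, where $C>0$, and $|\eta_S-h(\eta)|\le\epsilon$.

(b) $\mathbb P(\eta\in[a,b])\le M(b-a)$ for all $0\le a\le b\le1$.

These are the hypotheses of Theorem 4 of [1], with $C=C_h$ and two conventions: $h$ takes values in $[0,1]$, and (b) includes the endpoints. They imply $C\le1\le M$. Assumption 1 is in force throughout.

The metrics of [1] are

$$TPR_{SPU}=\frac{\mathbb E[S\hat Y]}{\mathbb E S},\qquad FPR_{SPU}=\frac{\mathbb E[(1-S)\hat Y]}{\mathbb E[1-S]}.$$

Thresholding a scorer $g$ traces the curve $ROC_{SPU}$, whose area is $AUC_{SPU}$. Ties are broken by independent randomization.

Let $V_g$ be the resulting quantile rank of $g(X)$, which is uniform on $[0,1]$. Let $U$ be the rank of $\eta$. Symmetrization gives $\pi(1-\pi)AUC(g)=\mathbb E[\eta V_g]-\pi^2/2$. We measure regret by

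$$L(g):=\pi(1-\pi)\big(AUC(\eta)-AUC(g)\big)=\mathbb E[\eta(U-V_g)]=\mathbb E[(\eta-\eta')_+;\,V_g<V_g'].\tag{1}$$

The last expression is the standard pairwise formula [15]. Assumption 1(b) gives $\min(\pi,1-\pi)\ge1/(2M)$, so the normalization does not affect any exponent.

In the same way, $AUC_{SPU}(g)$ is an increasing affine function of $\mathbb E[\eta_SV_g]$. The point of $ROC_{SPU}$ given by $\{V_g>\tau\}$ lies on the line $\mathbb E[S]\,TPR_{SPU}+\mathbb E[1-S]\,FPR_{SPU}=1-\tau$. Hence the curve of $f$ lies on or above that of $g$ exactly when

$$\mathbb E[\eta_S;V_f>\tau]\ge\mathbb E[\eta_S;V_g>\tau]\quad\text{for all }\tau.\tag{2}$$

In this case we say that $f$ *dominates* $g$.

We are given fixed candidates $g_1,\dots,g_K$ with $\min_kL(g_k)\le\Delta$. A *selection rule* returns one of them. A *learner* may return any scorer. Both may be randomized.

**Convention for lower bounds.** All lower bounds hold for $M\ge4$, $C\le1/2$, and all $\Delta,\epsilon$ below a positive constant depending on $M$ and $C$. In every example, $X$ is uniform on $[0,1]^2$, $h$ is smooth, and $\pi\in[1/4,3/4]$. Moreover $S\in\{0,1\}$ and $S\le Y$, so the lower bounds also apply to ordinary PU data.

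## 4. Analysis of PU Metrics

We consider three increasingly powerful ways to use the soft labels. Proofs are in the appendices.

### 4.1 Under Comparison by $AUC_{SPU}$

**Theorem 1.** *Let $\epsilon=0$.*

*(a) If $AUC_{SPU}(f)\ge AUC_{SPU}(g)$, then*
$$L(f)\le\frac3C\big(ML(g)\big)^{2/3}.$$

*(b) There are two candidates and two distributions, each with $\min_kL(g_k)\le\Delta$, that have the same law of $(X,S)$. Every selection rule has expected regret at least $(M\Delta)^{2/3}/26$ under one of them.*

Part (b) applies even to a rule that knows the law of $(X,S)$. A jump in $\eta_S$ may come from a real gap in $\eta$ or from a steep part of $h$. Ranking errors across a real gap are expensive, errors across a steep part are cheap, and the data cannot distinguish the two.

### 4.2 Under Dominance of $ROC_{SPU}$ Curves

If one true ROC curve lies above another, its AUC is at least as large. For surrogate curves, the conclusion about true AUC is weaker.

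**Theorem 2.** *Let $\epsilon=0$.*

*(a) If $f$ dominates $g$, then*
$$L(f)\le7M^{4/7}C^{-6/7}L(g)^{5/7}.$$

*(b) There are a distribution and scorers $f,g$ such that $f$ dominates $g$, the $ROC_{SPU}$ curve of $f$ is concave, $L(g)\le\Delta$, and*
$$L(f)\ge M^{4/7}\Delta^{5/7}/32.$$

By concavity, the curve of $f$ in (b) also lies on or above the ROC convex hull of $g$. Dominating that hull therefore gives no better exponent.

### 4.3 Under Arbitrary Use of the Soft Labels

A learner may combine the candidates or ignore them. The following bound covers all such methods.

**Theorem 3.** *There are two candidates with the following property. For every sample size and every learner $\hat f$, some distribution satisfying Assumption 1 has $\min_kL(g_k)\le\Delta$ and*

$$\mathbb E L(\hat f)\ge\max\left\{\frac{\sqrt M}{108}\left(\frac\Delta C\right)^{3/4},\ \frac{M\epsilon^2}{16C^2}\right\}.$$

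For the first term, take two groups whose posteriors differ by about $\gamma$. Move a fraction of order $\gamma$ of the lower group just past a steep part of $h$. This makes the average soft labels of the groups equal. The good candidate misranks only the moved points and pays order $\gamma^4$. The learner must guess the order of the groups and pays order $\gamma^3$.

## 5. Learning Methods

We now attain the bound of Theorem 3. The idea is to require that no threshold classifier of the output can be improved by an AND or an OR with a threshold classifier of a candidate.

An *upper set* of $g$ is a set $\{g>c\}$ or $\{g\ge c\}$ with $c\in[-\infty,\infty]$. Let $F\in[0,1]$ be a score that depends on $X$ and possibly on an independent random seed. For $\rho,\beta\ge0$, call $F$ *$(\rho,\beta)$-stable against $g$* if

$$\mathbb E[S-\theta-\rho;\,A\setminus B]\le\beta,\qquad\mathbb E[\theta-S-\rho;\,B\setminus A]\le\beta\tag{3}$$

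for every upper set $A$ of $g$, every $\theta\in[0,1]$, and both $B=\{F>\theta\}$ and $B=\{F\ge\theta\}$.

**Theorem 4.** *If $F$ is $(\rho,\beta)$-stable against $g$, then*

$$L(F)\le14\sqrt M\left(\frac{L(g)}C\right)^{3/4}+\frac{4\beta}C+\frac{16M(\rho+\epsilon)^2}{C^2}.$$

The stacked predictor $\mathbb E[S\mid g_1(X),\dots,g_K(X)]$ is $(0,0)$-stable against every candidate, so it has the optimal order of regret. Estimating it is a $K$-dimensional regression problem. The following method avoids that cost.

Take $2n$ samples and $\alpha\in(0,1/2)$. Put $H=\ln(8Kn^2/\alpha)$ and assume $n\ge64H$. Let $\rho=1/\lceil(n/H)^{1/3}\rceil$ and $\Gamma=\{0,\rho,2\rho,\dots,1\}$.

1. Let $\mathcal A$ consist of the empty set and the sets $\{g_k\ge g_k(X_i)\}$ for $k\le K$ and $i\le n$. For each $A\in\mathcal A$ and $\theta\in\Gamma$, form two tests $\psi(x,p,s)$:
$$(s-\theta-\rho)\mathbf 1\{x\in A,\ p\le\theta\},\qquad(\theta-s-\rho)\mathbf 1\{x\notin A,\ p\ge\theta\}.$$
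Give each test the weight $w_\psi=1$.

2. For $i=1,\dots,n$, use the current weights to define, for each $x$, a distribution $Q_i(x)$ on $\Gamma$ such that
$$\sum_\psi w_\psi\,\mathbb E_{p\sim Q_i(x)}\psi(x,p,s)\le0\quad\text{for }s=0,1.\tag{4}$$
Then multiply each $w_\psi$ by $1+\frac\rho4\mathbb E_{p\sim Q_i(X_{n+i})}\psi(X_{n+i},p,S_{n+i})$.

3. Output $\hat f(x)$, the smallest median of the distribution $\frac1n\sum_iQ_i(x)$.

The linear program (4) is always feasible, and we solve it by a fixed deterministic rule. It only has to be solved at points that are queried. Training and prediction therefore take time polynomial in $n$ and $K$.

**Theorem 5.** *With probability at least $1-2\alpha$,*

$$L(\hat f)\le56\sqrt M\left(\frac\Delta C\right)^{3/4}+\frac{128M\epsilon^2}{C^2}+\frac{704M}{C^2}\left(\frac Hn\right)^{2/3}.$$

Take $\alpha=1/n$ and let $n\to\infty$. For any fixed $K\ge2$, and parameters as in the lower-bound convention, Theorems 3 and 5 show that the limiting minimax regret over worst-case candidates is

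$$\Theta\!\left(\sqrt M\,(\Delta/C)^{3/4}+M\epsilon^2/C^2\right),$$

with universal constants.

## 6. Discussion

### 6.1 When the second-order guarantee survives

For fixed $M$ and $C$, the $O(\epsilon^2)$ guarantee of [1] can be attained uniformly from finite samples if and only if $\Delta=O(\epsilon^{8/3})$. This is compatible with consistency for each fixed distribution, because the hard distribution in Theorem 3 depends on the sample size.

### 6.2 Links with bounded slope

As in [1], we place no upper bound on $h'$. Suppose in addition that $h'\le\kappa C$ and $\epsilon=0$. Then the argument for Theorem 1(a) shows that selection by $AUC_{SPU}$ has regret at most $\kappa\Delta$. Appendix D shows that for $\kappa\ge8$ and $\Delta$ small in terms of $M,C,\kappa$, every learner has worst-case regret at least $\kappa\Delta/80$. The ratio of the slopes is thus an unavoidable factor.

### 6.3 What remains open

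We do not claim that the sampling term in Theorem 5 is optimal. Theorems 1 and 2 are sharp in $\Delta$ and $M$, but we have not matched their dependence on $C$.

## 7. Conclusion

With imperfect candidates, an unknown monotone link costs a power of the best candidate's regret. The metric $AUC_{SPU}$ has the best exponent available to any selection rule, namely $2/3$. Dominance of $ROC_{SPU}$ curves gives $5/7$. Combining the candidates gives $3/4$, and no method can go further under these assumptions.

## Appendix A. Common Tools

### A.1 Regret at each rank level

Let $q$ be the quantile function of $\eta$. For $\tau\in(0,1)$, define

$$D_g^+=\{U>\tau,\ V_g\le\tau\},\qquad D_g^-=\{U\le\tau,\ V_g>\tau\},\qquad D_g=D_g^+\cup D_g^-.$$

The events $D_g^+$ and $D_g^-$ have equal probability. Put

$$\ell_g(\tau)=\mathbb E[\eta;D_g^+]-\mathbb E[\eta;D_g^-]=\mathbb E[\,|\eta-q(\tau)|;D_g].$$

By (1), $L(g)=\int_0^1\ell_g(\tau)\,d\tau$. Define $\ell_g^h$ and $L^h$ by putting $h(\eta)$ in place of $\eta$, and $h(q(\tau))$ in place of $q(\tau)$. The last two expressions in (1) remain equal after this replacement. Let

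$$\lambda(t)=\sup_{u\in[0,1],\,u\ne t}\frac{h(u)-h(t)}{u-t}\ \ge C.$$

Then

$$C\ell_g(\tau)\le\ell_g^h(\tau)\le\lambda(q(\tau))\,\ell_g(\tau).\tag{5}$$

Upper bounds involving $\lambda$ are used only where it is finite.

**Lemma 1.** *For $\Lambda>0$, the set $\{t:\lambda(t)>\Lambda\}$ has Lebesgue measure at most $2/\Lambda$. Hence $\mathbb P(\lambda(\eta)>\Lambda)\le2M/\Lambda$.*

*Proof.* This is the Hardy–Littlewood covering argument. By continuity, the set is relatively open. Each of its points lies in a relatively open interval $I\subset[0,1]$ over which $h$ increases by more than $\Lambda|I|$. A compact subset has a finite cover by such intervals in which no point is covered three times. The increments of $h$ over this cover sum to at most 2, so its total length is at most $2/\Lambda$. The second claim follows from Assumption 1(b). ∎

**Lemma 2.** *Let $a,b,r\ge0$. Suppose that for all $\tau$,*
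$$\ell_f(\tau)\le a\lambda(q(\tau))\ell_g(\tau)+r\qquad\text{and}\qquad\ell_f(\tau)\le b+r.$$
*Then $L(f)\le\sqrt{8MabL(g)}+r$.*

*Proof.* Use the first bound where $\lambda(q(\tau))\le\Lambda$ and the second elsewhere. For uniform $\tau$, the variable $q(\tau)$ has the law of $\eta$. Lemma 1 therefore gives $L(f)\le a\Lambda L(g)+2Mb/\Lambda+r$. Take the infimum over $\Lambda$. ∎

### A.2 Block distributions

Fix a small $\gamma>0$ and put $w=M\gamma$. Let $X=(X^{(1)},X^{(2)})$ be uniform on $[0,1]^2$. Divide the range of $X^{(1)}$ into intervals of length at most $w$, called *blocks*, and one remaining interval, called the *background*. Let $u\in[0,1]$ be the relative position of $X^{(1)}$ in its interval.

On the background, set $\eta=(1+u)/4$ and $\eta_S=C\eta$. On a block with *base* $a$ and *lift* $b$, set

$$\eta=a+\gamma u,\qquad\eta_S=C\eta+b.$$

We may also split a block into parts using $X^{(2)}$, and give each part its own base and lift.

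In each example, the intervals $[a,a+\gamma]$ are disjoint subsets of $(1/2,3/4]$. The lifts lie in $[0,1/4]$ and are nondecreasing in $a$. Thus $\eta$ has density at most $M$. Interpolating the lifts by a smooth nondecreasing function $b(t)\in[0,1/4]$ that vanishes on $[0,1/2]$ gives the link $h(t)=Ct+b(t)$. Assumption 1 then holds with $\epsilon=0$. Since $C\le1/2$, we have $\eta_S\le\eta$, so we may take $S$ binary with $S\le Y$.

Every scorer that we construct puts the background at the bottom. Unless stated otherwise, it sorts the background and each block by $u$. We list blocks from the lowest score to the highest.

## Appendix B. Proof of Theorem 1

**(a)** The hypothesis says that $L^h(f)\le L^h(g)$. We have $|h(\eta)-h(\eta')|\le\Lambda|\eta-\eta'|$ unless both $\lambda(\eta)$ and $\lambda(\eta')$ exceed $\Lambda$. By Lemma 1, the exceptional pairs with $\eta>\eta'$ have probability at most $\frac12(2M/\Lambda)^2$. The pairwise formula gives

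$$CL(f)\le L^h(f)\le L^h(g)\le\Lambda L(g)+2M^2/\Lambda^2.$$

Choose $\Lambda=(M^2/L(g))^{1/3}$, or let $\Lambda\to\infty$ if $L(g)=0$.

**(b)** Choose $\gamma$ so that $\Delta=2M^2\gamma^3$. Take four blocks $i=1,\dots,4$, each of mass $w$, with these parameters:

| | Base | Lift |
|---|---|---|
| Distribution 1 | $\frac12+2i\gamma+\frac18\mathbf 1\{i\ge2\}$ | $\frac C8\mathbf 1\{i=4\}$ |
| Distribution 2 | $\frac12+2i\gamma+\frac18\mathbf 1\{i=4\}$ | $\frac C8\mathbf 1\{i\ge2\}$ |

The function $\eta_S$ is the same in both cases. Since $S$ is binary, so is the law of $(X,S)$.

Let $g_1$ have order $(1,2,4,3)$ and $g_2$ have order $(2,1,3,4)$. Under distribution $k$, we have $L(g_k)=2\gamma w^2=\Delta$, while the other candidate has regret $(1/8+2\gamma)w^2$. Any selection rule chooses the wrong candidate with probability at least $1/2$ under one of the distributions. Its expected regret there is at least

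$$\frac{w^2}{16}=\frac{(M\Delta/2)^{2/3}}{16}\ge\frac{(M\Delta)^{2/3}}{26}.\qquad∎$$

## Appendix C. Proof of Theorem 2

**(a)** By (2), $\ell_f^h\le\ell_g^h$. Then (5) gives

$$\ell_f(\tau)\le\lambda(q(\tau))\ell_g(\tau)/C.\tag{6}$$

The main step is a second bound, which also holds where $h$ is steep:

$$\ell_f(\tau)^4\le80L(f)L(g)/C^2.\tag{7}$$

Fix $\tau$ with $\ell:=\ell_f(\tau)>0$. Let $m=\mathbb P(D_f^+)$, $\mu^\pm=\mathbb E[\eta\mid D_f^\pm]$ and $\mu=\mu^+-\mu^-$, so that $\ell=m\mu$. The scorer $f$ misorders every pair in $D_f^+\times D_f^-$. Hence

$$L(f)\ge m^2\mu=\ell^2/\mu.\tag{8}$$

The middle half of $[\mu^-,\mu^+]$ has length $\mu/2>2\mu/5$. By Lemma 1, it contains a point $t$ with $\lambda(t)\le5/\mu$. Put $\theta=h(t)$, and define

$$\Phi_f(v)=\mathbb E[(\eta_S-\theta)_+;V_f\le v]+\mathbb E[(\theta-\eta_S)_+;V_f>v],$$

with $\Phi_g$ defined likewise. Since $\Phi_f(v)=\mathbb E(\eta_S-\theta)_+-\mathbb E[\eta_S-\theta;V_f>v]$, dominance gives $\Phi_g\ge\Phi_f$.

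If $v\ge\tau$, then $D_f^+\subset\{V_f\le v\}$, so

$$\Phi_f(v)\ge C\,\mathbb E[(\eta-t)_+;D_f^+]\ge Cm(\mu^+-t)\ge C\ell/4.$$

If $v\le\tau$, the same bound follows from $D_f^-\subset\{V_f>v\}$.

The two terms of $\Phi_g(v)$ are continuous in $v$. The first vanishes at 0 and the second at 1. At some $v$ they are therefore equal, and each is at least $C\ell/8$.

For this $v$, consider a pair with $\eta>t>\eta'$ and $V_g\le v<V_g'$. Put $y=\eta_S-\theta$ and $y'=\theta-\eta_S'$. Since $y+y'\le1$, we have $y+y'\ge4yy'$. Hence

$$\eta-\eta'\ge\frac{y+y'}{\lambda(t)}\ge\frac{4\mu}5\,yy'.$$

Integrating over these pairs gives

$$L(g)\ge\frac{4\mu}5\left(\frac{C\ell}8\right)^2=\frac{C^2\mu\ell^2}{80}.$$

Multiplying by (8) proves (7).

By (6) and (7), Lemma 2 applies with $a=1/C$, $b=3C^{-1/2}(L(f)L(g))^{1/4}$ and $r=0$. It gives

$$L(f)^2\le24MC^{-3/2}L(g)^{5/4}L(f)^{1/4}.$$

The claim follows because $24^{4/7}<7$.

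**(b)** Choose $j\le1/4$ so that $\Delta=48M^2j^7$. Put $\gamma=j^2$ and $z=4jw\le w$. Use four blocks:

| Block | Mass | Midpoint $a+\gamma/2$ | Lift |
|---|---|---|---|
| 1 | $z$ | $5/8-j/2-2\gamma$ | $0$ |
| 2 | $w$ | $5/8-j/2$ | $1/8$ |
| 3 | $w$ | $5/8+j/2$ | $1/8$ |
| 4 | $z$ | $5/8+j/2+2\gamma$ | $1/4$ |

Let $g$ have order $(2,4,1,3)$. Let $f$ put block 1 first and block 4 last, and tie all points of blocks 2 and 3.

The scorer $g$ misorders exactly the block pairs $(1,2)$, $(3,4)$ and $(1,4)$. Therefore

$$L(g)=4\gamma zw+(j+4\gamma)z^2=(32+64j)M^2j^7\le\Delta.$$

The tie between blocks 2 and 3 gives

$$L(f)\ge jw^2/2=M^2j^5/2\ge M^{4/7}\Delta^{5/7}/32.$$

It remains to check dominance. Put $\sigma=\eta_S-(5C+1)/8$. Then $\sigma\le-1/8$ on block 1 and $\sigma\ge1/8$ on block 4. On the union of blocks 2 and 3, $\sigma$ has mean zero and $|\sigma|\le j/2$. In particular, the conditional mean of $\eta_S$ is nondecreasing in $V_f$, so the curve of $f$ is concave.

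Both scorers treat the background identically. Among the four blocks, integrate $\sigma$ over the lowest-ranked mass $y\le w+z$. For $f$, the integral is at most

$$-\tfrac18\min(y,z)\le-\tfrac j2\min(y,w).$$

For $g$, it is at least $-\frac j2\min(y,w)$. The total integrals agree, so (2) holds at these levels. By symmetry, the integral over the highest-ranked mass $y\le w+z$ is at least as large for $f$ as for $g$. This proves (2) at the remaining levels. ∎

## Appendix D. Proof of Theorem 3

We give one construction for each term and use the one with the larger bound.

### D.1 The term in $\Delta$

Let $\kappa\ge8$ satisfy $\kappa C\gamma\le1/4$, and put $\varphi=2/\kappa\le1/4$.

Divide the range of $X^{(2)}$ into $N$ equal cells. For $\xi\in[0,1]^N$, define $Z=(NX^{(2)}+\xi_i)\bmod1$ on cell $i$. For every fixed $\xi$, the variable $Z$ is uniform and independent of $X^{(1)}$.

Take two blocks of mass $w$. Under the distribution $P_{k,\xi}$, $k\in\{1,2\}$, block $k$ is *high* and the other is *low*:

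| Part | Base | Lift |
|---|---|---|
| Low block, $Z>\varphi$ | $1/2+\gamma$ | $0$ |
| High block | $1/2+3\gamma$ | $0$ |
| Low block, $Z\le\varphi$ | $1/2+5\gamma$ | $(\kappa-4)C\gamma$ |

Every $P_{k,\xi}$ satisfies Assumption 1.

Let $g_k$ put block $k$ above the other block. It does not depend on $\xi$ or $N$. Under $P_{k,\xi}$, each pair misordered by $g_k$ has its larger posterior in the third part and its other member in one of the two blocks. Their posteriors differ by at most $5\gamma$. Thus

$$L(g_k)\le\varphi w\cdot2w\cdot5\gamma=20M^2\gamma^3/\kappa.\tag{9}$$

At position $u$ in the low block, the average of $\eta_S$ over $Z$ is

$$C(\tfrac12+\gamma+\gamma u)+\varphi\kappa C\gamma=C(\tfrac12+3\gamma+\gamma u).\tag{10}$$

This equals $\eta_S$ at position $u$ in the high block.

Now draw $\xi$ uniformly. In addition to the training sample, draw one test point uniformly from each block. Let $E$ be the event that all training and test points lie in different cells. Choose $N$ so large that $\mathbb P(E)\ge2/3$.

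Condition on feature values in $E$. The values of $Z$ at these points are then independent and uniform. By (10), the training labels have the same law for $k=1$ and $k=2$. They are also independent of the values of $Z$ at the test points.

Let $p$ be the probability, given $E$, that $\hat f$ ranks the test point of block 1 below that of block 2. It does not depend on $k$. Independently of this ranking, the low test point has $Z>\varphi$ with probability $1-\varphi\ge3/4$. Its posterior is then at least $\gamma$ below that of the high test point.

By (1), the expected regret averaged over $\xi$ is at least $w^2\gamma p/2$ for $k=1$, and at least $w^2\gamma(1-p)/2$ for $k=2$. Hence for some $k$ and $\xi$,

$$\mathbb EL(\hat f)\ge M^2\gamma^3/4.\tag{11}$$

Choose $\gamma$ so that $\Delta=80CM^2\gamma^4$, and take $\kappa=1/(4C\gamma)$. The right side of (9) is then $\Delta$. Since $80^{3/4}<27$, the right side of (11) is at least $\sqrt M(\Delta/C)^{3/4}/108$.

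For the claim in Section 6.2, fix $\kappa$ instead and choose $\gamma$ so that $\Delta=20M^2\gamma^3/\kappa$. The lift rises by $(\kappa-4)C\gamma$ across a gap of length $\gamma$, so $h$ can be chosen with $h'\le\kappa C$. The bound (11) becomes $\kappa\Delta/80$.

### D.2 The term in $\epsilon$

Suppose $\epsilon>0$. Put $\gamma=\epsilon/C$, and take $T=\lfloor1/(4w)\rfloor\ge1/(8w)$ pairs of blocks, each block of mass $w$.

Under distribution $k\in\{1,2\}$, the $k$th block of pair $i$ has base $1/2+(4i-1)\gamma$. The other block has base $1/2+(4i-3)\gamma$. The posterior ranges fit in $(1/2,3/4]$ because $4T\gamma\le1/M$.

On both blocks of pair $i$, set $\eta_S=C(1/2+(4i-2)\gamma+\gamma u)$. Then $|\eta_S-C\eta|\le\epsilon$ and $\eta_S\le\eta$. Assumption 1 holds with $h(t)=Ct$, and the law of $(X,S)$ does not depend on $k$.

Let $g_k$ be the posterior of distribution $k$, so that $L(g_k)=0$ under that distribution. Any ordering of two points from opposite blocks of a pair costs at least $\gamma$ under one of the two distributions. The learner's expected regret, averaged over $k$, is therefore at least

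$$Tw^2\gamma/2\ge w\gamma/16=M\epsilon^2/(16C^2).\qquad∎$$

## Appendix E. Proof of Theorem 4

Put $\delta=\rho+\epsilon$ and $r=4\beta/C+16M\delta^2/C^2$. The claim is trivial if $\delta>1$, so assume $\delta\le1$.

Fix $\tau$, and let $\theta$ be the $\tau$-quantile of $F$. Averaged over tie-breaking, $\mathbf 1\{V_F>\tau\}$ is a convex combination of $\mathbf 1\{F>\theta\}$ and $\mathbf 1\{F\ge\theta\}$. Likewise, $\mathbf 1\{V_g>v\}$ averages to a convex combination of indicators of upper sets of $g$. The tie-breaking variables are independent. Hence (3) and Assumption 1(a) give, for every $v$,

$$\mathbb E[h(\eta)-\theta-\delta;\ V_g>v,\ V_F\le\tau]\le\beta,\tag{12}$$

$$\mathbb E[\theta-\delta-h(\eta);\ V_g\le v,\ V_F>\tau]\le\beta.\tag{13}$$

For any scorer $f$ and $z>0$, splitting at $|\eta-q(\tau)|=z$ gives $\mathbb P(D_f)\le2Mz+\ell_f(\tau)/z$. Taking $z=2\delta/C$ yields

$$\delta\,\mathbb P(D_f)\le4M\delta^2/C+C\ell_f(\tau)/2.\tag{14}$$

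This also holds trivially when $\delta=0$.

**Step 1: a bound using the local slope.** Add (12) and (13) with $v=\tau$. The two events have equal probability, so $\theta$ cancels. Their union lies in $D_F\cup D_g$. We obtain

$$\ell_F^h(\tau)\le\ell_g^h(\tau)+2\beta+\delta\,\mathbb P(D_F)+\delta\,\mathbb P(D_g).$$

Using (5), (14) and $\lambda\ge C$ gives

$$\ell_F(\tau)\le\frac3C\lambda(q(\tau))\,\ell_g(\tau)+r.\tag{15}$$

**Step 2: a bound at every level.** Extend $h$ to $\mathbb R$ with slope $C$ outside $[0,1]$. Put $t_\pm=h^{-1}(\theta\pm\delta)$, so that $t_+-t_-\le2\delta/C$. Define

$$\omega(v)=\mathbb E[(t_--\eta)_+;\ V_g\le v,\ V_F>\tau].$$

This function is continuous and nondecreasing, with $\omega(0)=0$.

The integrand in (13) is at least $C(t_--\eta)$ when $\eta\le t_-$, and at least $-2$ otherwise. Hence

$$C\omega(v)\le\beta+2\,\mathbb P(\eta>t_-,\ V_g\le v).$$

In words, if $F$ promotes low-posterior points that $g$ ranks below $v$, then $g$ must also rank some high-posterior points below $v$. These points create errors for $g$.

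In (1), keep only the pairs whose smaller posterior is below $t_-$ and belongs to a point with $V_F>\tau$, and whose larger posterior exceeds $t_-$. This gives

$$L(g)\ge\int_0^1\mathbb P(\eta>t_-,\ V_g\le v)\,d\omega(v)\ge\frac12\int_0^1(C\omega(v)-\beta)_+\,d\omega(v)=\frac{(C\omega(1)-\beta)_+^2}{4C}.$$

Therefore

$$\mathbb E[(t_--\eta)_+;V_F>\tau]\le\beta/C+2\sqrt{L(g)/C}.$$

Reversing the orders and using (12) gives the same bound for $\mathbb E[(\eta-t_+)_+;V_F\le\tau]$.

On $D_F^+$ use $\eta\le t_++(\eta-t_+)_+$, and on $D_F^-$ use $\eta\ge t_--(t_--\eta)_+$. Each event has probability $\mathbb P(D_F)/2$. Thus

$$\ell_F(\tau)\le2\beta/C+4\sqrt{L(g)/C}+\delta\,\mathbb P(D_F)/C.$$

By (14),

$$\ell_F(\tau)\le8\sqrt{L(g)/C}+r.\tag{16}$$

By (15) and (16), Lemma 2 applies with $a=3/C$ and $b=8\sqrt{L(g)/C}$. The theorem follows because $\sqrt{192}<14$. ∎

## Appendix F. Proof of Theorem 5

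Since $n\ge64H$, we have $\rho\le1/4$ and

$$(n/H)^{1/3}\le1/\rho\le\tfrac54(n/H)^{1/3}\le n.$$

The number $N_T$ of tests is at most $2(n+1)(Kn+1)\le8Kn^2$.

**Feasibility.** Fix $x$ and a distribution of $s\in\{0,1\}$ with mean $\bar s$. If $p$ is a grid point nearest to $\bar s$, then $\psi(x,p,\bar s)\le0$ for every test. The tests are affine in $s$, so the finite minimax theorem gives a solution of (4). By the same affinity, (4) holds for all $s\in[0,1]$.

The weights stay positive, and their sum never increases. Every final weight is therefore at most $N_T$.

**Generalization.** Condition on the first $n$ samples and fix a test $\psi$. Let $y_i=\mathbb E_{p\sim Q_i(X_{n+i})}\psi(X_{n+i},p,S_{n+i})$. Given the past, let $m_i$ be the mean of $y_i$, and let $\nu_i$ be the probability of the event in the test's indicator. Since $|\psi|\le5/4$, the conditional second moment of $y_i$ is at most $2\nu_i$.

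The inequality $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$ gives

$$\mathbb E\big[(1+\rho y_i/4)^{-1}\mid\text{past}\big]\le\exp\big(-\tfrac\rho4(m_i-\rho\nu_i)\big).$$

If $w_\psi$ is the final weight, it follows that $w_\psi^{-1}\exp\big(\frac\rho4\sum_i(m_i-\rho\nu_i)\big)$ has mean at most 1. Apply Markov's inequality and a union bound. With probability at least $1-\alpha$, every test satisfies

$$\frac1n\sum_i(m_i-\rho\nu_i)\le\frac{4\ln(N_T^2/\alpha)}{\rho n}\le\frac{8H}{\rho n}.\tag{17}$$

For a fresh example, draw $F$ from $\frac1n\sum_iQ_i(X)$. Depending on the type of test, the left side of (17) equals

$$\mathbb E[S-\theta-2\rho;\ X\in A,\ F\le\theta]\quad\text{or}\quad\mathbb E[\theta-S-2\rho;\ X\notin A,\ F\ge\theta].$$

Now take any $\theta\in[0,1]$ and either choice of $B$ in (3). The complement of $B$ is empty or equals $\{F\le\theta_0\}$ for a grid point $\theta_0\le\theta$. The event $B$ is empty or equals $\{F\ge\theta_1\}$ for a grid point $\theta_1\ge\theta$. So (3) holds for all $A\in\mathcal A$, with parameters $(2\rho,\,8H/(\rho n))$.

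**All upper sets.** Let $g$ be a best candidate. With probability at least $1-(n/H)e^{-H}\ge1-\alpha$, every interval $((j-1)H/n,\ jH/n)$ contained in $[0,1]$, for integer $j$, contains the $g$-rank of one of the first $n$ samples.

For an upper set $A$ of $g$, let $A_0=\{g\ge\min_{i\le n:\,X_i\in A}g(X_i)\}$. Take $A_0=\emptyset$ if there is no such $i$. Then $A_0\in\mathcal A$ and $A_0\subset A$. No sample rank lies in the interval $(1-\mathbb P(A),\,1-\mathbb P(A_0))$, so $\mathbb P(A\setminus A_0)\le2H/n$.

Replacing $A_0$ by $A$ changes each expectation in (3) by at most $4H/n\le H/(\rho n)$. Thus $F$ is $(2\rho,\beta)$-stable against $g$, where $\beta=9H/(\rho n)\le12(H/n)^{2/3}$. Theorem 4 and $C\le1\le M$ give

$$L(F)\le14\sqrt M\left(\frac\Delta C\right)^{3/4}+\frac{32M\epsilon^2}{C^2}+\frac{176M}{C^2}\left(\frac Hn\right)^{2/3}.$$

**Taking the median.** Let $F$ and $F'$ be independent scores at $x$ and $x'$. With probability at least $1/4$, both $F\le\hat f(x)$ and $F'\ge\hat f(x')$. On this event, $\hat f(x)<\hat f(x')$ implies $F<F'$, and $\hat f(x)=\hat f(x')$ implies $F\le F'$. Counting ties as half an error, the pairwise formula (1) gives $L(\hat f)\le4L(F)$. ∎
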